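\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{A Sample Complexity Threshold for Contractive Recurrent\\ Neural Networks with Application to Graph Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simple way to keep the state of a recurrent neural network (RNN) bounded is to require that the recurrent weights entering each unit have $\ell_1$ norm at most $\rho<1$. Standard arguments then show that $\mathcal{O}(\eps^{-2})$ samples suffice for an excess squared error of $\eps$, at any width and input length. We show that this bound is never tight for rectified linear units, and we find the correct order. For inputs over $q$ letters, there is a threshold at $q\rho^2=1$. Below it, the sample complexity is $\Theta(\eps^{-1-p/2})$ with $p=\ln q/\ln(1/\rho)$. At the threshold it is $\eps^{-2}\exp(-\Theta(\sqrt{\ln(1/\eps)}))$, and above it is $\eps^{-2}(\ln(1/\eps))^{-\Theta(1)}$. For real-valued inputs it is $\eps^{-2}(\ln\ln(1/\eps))^{-\Theta(1)}$. As an application, we consider the size-adaptive RNN of Akpinar, Kratzwald and Feuerriegel for graphs with at most $n$ vertices, for which they proved the bound $\tilde{\mathcal{O}}(n^6/\eps^2)$. The number of samples needed to predict as well as the best such network is $\min\{\eps^{-5/4},n^2/\eps\}$. This holds up to a factor $\ln(1/\eps)$ in general, and up to absolute constants when $n\ge\eps^{-1/8}$.
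\end{abstract}

\section{Introduction}

Sample complexity bounds for real-valued prediction usually need bounded outputs. For a recurrent neural network (RNN) with rectified linear units (ReLUs), boundedness has to be enforced, since the state can grow exponentially along the input. In their study of combinatorial graph problems, \citet{akpinar} enforce it by restricting the recurrent weights of each unit to $\ell_1$ norm at most $1/4$. They then bound the sample complexity by counting parameters and operations, and the restriction plays no further role.

However, the restriction also makes the recurrence a contraction. If the norm bound is $\rho$, a letter read $k$ steps ago can move the output only by about $\rho^k$. Over an alphabet of $q$ letters, the number of histories of length $k$ is $q^k$. The size of the function class depends on how these two exponentials compete. It also depends on how much computation fits into the norm budget, because every time step spent on computing shrinks the signal once more. This leads to our research questions: \emph{How many samples does a contractive RNN of unrestricted width need? When is it as hard to learn as an arbitrary function that forgets at the same rate?}

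\subsection{Contributions}

\textbf{Learning contractive RNNs.} We answer both questions for every $\rho\in(0,1)$.

\begin{enumerate}
\item[(1)] \emph{A threshold for the sample complexity.} We prove upper and lower bounds of the orders in Table~\ref{tab} (Theorem~\ref{thm:main}). The upper bounds are attained by minimizing the sample error, and the lower bounds hold for every learning rule.
\item[(2)] \emph{Memorization margins.} In the same four regimes, we find the largest margin with which the networks can fit all labelings of $N$ inputs (Theorem~\ref{thm:margin}). This is the inverse of the fat-shattering dimension.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Regime & Sample complexity & Margin on $N$ inputs\\
\midrule
(a) $q$ letters, $q\rho^2<1$ & $\Theta(\eps^{-1-p/2})$ & $\Theta(N^{-1/p})$\\
(b) $q$ letters, $q\rho^2=1$ & $\eps^{-2}e^{-\Theta(\sqrt{\ln(1/\eps)})}$ & $N^{-1/2}e^{-\Theta(\sqrt{\ln N})}$\\
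(c) $q$ letters, $q\rho^2>1$ & $\eps^{-2}(\ln(1/\eps))^{-\Theta(1)}$ & $N^{-1/2}(\ln N)^{-\Theta(1)}$\\
(d) all letters in $[0,1]$ & $\eps^{-2}(\ln\ln(1/\eps))^{-\Theta(1)}$ & $N^{-1/2}(\ln\ln N)^{-\Theta(1)}$\\
\bottomrule
\end{tabular}
\caption{Results at constant confidence, with $p=\ln q/\ln(1/\rho)$.}
\label{tab}
\end{table}

All constants depend on $\rho$ and the alphabet. In regimes (b)--(d), we do not determine the constants in the exponents.

\medskip\noindent
\textbf{Learning from graphs.} The network of \citet{akpinar} has $q=2$ and $\rho=1/4$, and so falls into regime (a).

\begin{enumerate}
\item[(3)] \emph{Joint dependence on graph size and accuracy.} For $n$ units and graphs with at most $n$ vertices, the sample complexity is $\min\{\eps^{-5/4},n^2/\eps\}$, up to a factor $\ln(1/\eps)$ in the second term (Theorem~\ref{thm:graph}).
\end{enumerate}

\subsection{Comparison with existing work}

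\textbf{Size vs.\ norms.} Bounds in terms of network size were given by \citet{koiran} and \citet{akpinar} for RNNs, and by \citet{bhlm} for piecewise linear feed-forward networks. \citet{pour} prove a lower bound that is linear in the input length for sigmoid RNNs without norm restrictions. The norm-based RNN bounds of \citet{chen} and \citet{cheng} grow with the width. Width-free bounds under $\ell_1$ restrictions go back to \citet{bartlett98}; see also \citet{neyshabur,golowich,barron} and, for RNNs, \citet{tu}. The Rademacher complexity arguments in this line of work give $\mathcal{O}(\eps^{-2})$ for our class. To our knowledge, no better width-free bound and no nearly matching lower bound were known.

\medskip\noindent
\textbf{Shallow vs.\ deep convex hulls.} An $\ell_1$-restricted network alternates between taking convex hulls and applying the activation. For one hidden layer, the metric entropy of the resulting class is known sharply \citep{siegel}. The closest work for greater depth is that of \citet{nakhleh}, who treat feed-forward networks. Their entropy lower bounds are inherited from the shallow class, which leaves a gap in the exponent. Our lower bounds use a number of time steps that grows with the accuracy, and they match the upper bounds beyond the leading exponent.

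\medskip\noindent
\textbf{Fading memory vs.\ contractive weights.} \citet{wang} show that stable approximation by nonlinear RNNs forces exponentially decaying memory. \citet{pan} compute the entropy of Lipschitz fading-memory systems and approximate them optimally by RNNs. Their transition maps are deep networks with no contraction requirement on the weights. We ask how much of a fading-memory class remains when a single recurrent layer must obey such a requirement.

\medskip\noindent
\textbf{Borrowed techniques.} We use localization for convex classes \citep{bbm} and Assouad's method \citep{tsybakov}. Splitting a convex hull into a finite-dimensional part and a remainder follows \citet{bkp}. Our constructions use the expansion of a Boolean function along a block of variables \citep{shannon}, the fourth-moment bound for sets with distinct pairwise sums \citep{rudin}, and representations with uniformly small coefficients in the sense of Kashin \citep{lyubarskii}. The new steps are two recursions over time, Lemmas~\ref{lem:rec} and~\ref{lem:extend}.

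\subsection{Organization}

Section~\ref{sec:theory} defines the model and states the results for unrestricted width. Section~\ref{sec:graphs} treats graph inputs, and Section~\ref{sec:concl} concludes. Complete proofs are in Appendix~\ref{app}.

\section{Learning of contractive RNNs}
\label{sec:theory}

\subsection{Mathematical preliminaries}

\textbf{Network class.} The alphabet $\Aa$ is either a set of $q\ge2$ points in $[0,1]$ or the whole interval. An input is a nonempty finite word $x=(x_1,\dots,x_k)$ over $\Aa$. An RNN with $a$ units computes
\[
h^i=(b+W^Th^{i-1}+U^Tx_i)_+\in\R^a\quad(i=1,\dots,k),\qquad f(x)=w^{oT}h^k+b^o .
\]
Fix $\rho\in(0,1)$ and put $\kappa=(1-\rho)/3$. We call the network \emph{admissible} if
\begin{itemize}[noitemsep]
\item each column of $W$ has $\ell_1$ norm at most $\rho$;
\item the entries of $U$, $b$ and $h^0$ are at most $\kappa$, $2\kappa$ and $1$ in absolute value, respectively;
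\item $w^o\ge0$, $\|w^o\|_1\le1/2$ and $0\le b^o\le1/2$.
\end{itemize}
For $\rho=1/4$, these are exactly the restrictions of \citet{akpinar}. Since $\rho+3\kappa=1$, the states $h^1,h^2,\dots$ lie in $[0,1]^a$ and the output lies in $[0,1]$. Let $\Ff_a$ be the class of functions computed by admissible networks with $a$ units, and let $\Ff=\bigcup_a\Ff_a$.

\medskip\noindent
\textbf{Statistical setting.} We observe $m$ independent copies of a pair $(X,Y)$ with $Y\in[0,1]$ and an otherwise arbitrary distribution. The population error is $L(f)=\E(f(X)-Y)^2$, and $L_m(f)$ is the corresponding sample average.

\begin{definition}[Sample complexity]
\label{def:sc}
$M(\eps,\delta)$ is the least $m$ for which some learning rule, for every distribution, returns with probability at least $1-\delta$ a predictor $\hat f$ with $L(\hat f)\le\inf_{\Ff}L+\eps$.
\end{definition}

\begin{definition}[Memorization margin]
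Inputs $x^1,\dots,x^N$ are \emph{$\gamma$-shattered} if there is $r\in\R^N$ such that, for each $\omega\in\{\pm1\}^N$, some $f\in\Ff$ has $\omega_i(f(x^i)-r_i)\ge\gamma$ for all $i$. We write $\gamma(N)$ for the supremum of all $\gamma$ for which some $N$ inputs are $\gamma$-shattered.
\end{definition}

For finite $\Aa$, let $p=\ln q/\ln(1/\rho)$. Regimes (a), (b) and (c) of Table~\ref{tab} correspond to $p<2$, $p=2$ and $p>2$. For large $t$, define
\[
J(t)=\sqrt{\ln t}\ \text{ in (b)},\qquad J(t)=\ln\ln t\ \text{ in (c)},\qquad J(t)=\ln\ln\ln t\ \text{ in (d)}.
\]
Throughout, $c$, $C$ and $\eps_0$ are positive constants that depend only on $\Aa$ and $\rho$. Their values may change between occurrences.

\subsection{Upper and lower bounds}

\subsubsection{Sample complexity}

\begin{theorem}[Sample complexity of contractive RNNs]
\label{thm:main}
Let $0<\eps\le\eps_0$ and $0<\delta\le1/8$. In regime (a),
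\[
M(\eps,\delta)=\Theta\Big(\eps^{-1-p/2}+\frac{\ln(1/\delta)}{\eps}\Big).
\]
In regimes (b)--(d),
\[
c\Big(\frac{e^{-CJ(1/\eps)}}{\eps^2}+\frac{\ln(1/\delta)}{\eps}\Big)\le M(\eps,\delta)\le C\Big(\frac{e^{-cJ(1/\eps)}}{\eps^2}+\frac{\ln(1/\delta)}{\eps}\Big).
\]
The upper bounds are attained by any $\hat f\in\Ff$ with $L_m(\hat f)\le\inf_\Ff L_m+\eps/8$. The lower bounds already hold for inputs of one fixed length $\mathcal{O}(\ln(1/\eps))$.
\end{theorem}
\begin{proof}
For the upper bound, we show that the Gaussian width of the class outside a well-chosen subspace shrinks geometrically under a recursion over time (Appendix~\ref{app:upper}). For the lower bound, we enlarge a shattered set by a second recursion (Appendix~\ref{app:lower}).
\end{proof}

The theorem has three consequences. (1)~At fixed confidence, $M=o(\eps^{-2})$ in all four regimes. (2)~For finite $\Aa$, consider all $[0,1]$-valued functions that vary by at most $2\rho^k$ among words with the same last $k$ letters, for every $k$. This class contains $\Ff$. It realizes all patterns $1/2\pm\gamma$ on $q^k$ words when $\gamma\le\rho^k/4$, so by Lemma~\ref{lem:assouad} it needs $\Omega(\eps^{-1-p/2})$ samples for every $p$. For $p<2$, our proof of the upper bound applies to it as well. Hence the networks are as hard to learn as this whole class exactly when $q\rho^2<1$. (3)~With real-valued inputs, the exponent of $1/\eps$ is $2$ however strong the contraction is.

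\subsubsection{Memorization margin}

\begin{theorem}[Margin of contractive RNNs]
\label{thm:margin}
As $N\to\infty$, we have $\gamma(N)=\Theta(N^{-1/p})$ in regime (a), and $\gamma(N)=N^{-1/2}e^{-\Theta(J(N))}$ in regimes (b)--(d).
\end{theorem}
\begin{proof}
This follows from the same two recursions; see Appendix~\ref{app:margin}.
\end{proof}

In regime (a), the networks fit all labelings of $q^k$ suitable words with margin of order $\rho^k$. This is also the order of the largest margin with which they can recall one letter from $k$ steps ago. Below the threshold, all further computation therefore costs only a constant factor.

\section{Application to learning from graphs}
\label{sec:graphs}

\subsection{Problem statement}

The size-adaptive network of \citet{akpinar} is the class $\Ff_n$ with $\Aa=\{0,1\}$ and $\rho=1/4$. It reads the adjacency matrix of a simple undirected graph with at most $n$ vertices, which we list row by row. Let $M_n(\eps,\delta)$ be the sample complexity of Definition~\ref{def:sc}, with inputs restricted to these graphs and with $\inf_{\Ff_n}L$ in place of $\inf_\Ff L$. Theorem~3.1 of \citet{akpinar} gives $M_n=\tilde{\mathcal{O}}(n^6/\eps^2)$.

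\subsection{Sample complexity of the size-adaptive RNN}

\begin{theorem}
\label{thm:graph}
There are absolute constants $c,C,\eps_0>0$ such that, for all $n\ge1$, $0<\eps\le\eps_0$ and $0<\delta\le1/8$,
\[
\frac c\eps\Big(\min\{\eps^{-1/4},n^2\}+\ln\frac1\delta\Big)\le M_n(\eps,\delta)\le\frac C\eps\Big(\min\Big\{\eps^{-1/4},n^2\ln\frac1\eps\Big\}+\ln\frac1\delta\Big).
\]
In particular, $M_n(\eps,1/8)=\Theta(\eps^{-5/4})$ whenever $n\ge\eps^{-1/8}$.
\end{theorem}
\begin{proof}
The main step is to shatter $N$ graphs with the optimal margin $\Theta(N^{-2})$ using only $\mathcal{O}(\sqrt N)$ units; see Appendix~\ref{app:graph}.
\end{proof}

\subsection{Discussion of findings}

\textbf{Independence of the graph size.} The dependence on $n$ disappears because the class is small. Up to an error $4^{-k}$, the output is determined by the last $k$ entries of the adjacency matrix. A network that is meant to predict a global quantity, such as the edge clique cover number, therefore needs weaker restrictions than these.

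\medskip\noindent
\textbf{Width of the learned network.} The rules behind Theorem~\ref{thm:graph} return admissible networks, but these may have more than $n$ units. For large $n$ this is unnecessary. By Lemma~\ref{lem:memory}, $\Ff$ is totally bounded in the supremum norm, so $\Ff_n$ is $(\eps/32)$-dense in $\Ff$ once $n\ge n_0(\eps)$. Minimizing the sample error over $\Ff_n$ to within $\eps/16$ then meets the condition of Theorem~\ref{thm:main}. For smaller $n$, we do not determine the best rate among rules confined to $\Ff_n$.

\section{Conclusion}
\label{sec:concl}

The sample complexity of $\ell_1$-contractive ReLU RNNs is governed by $q\rho^2$. Below one, the rate of forgetting alone determines it, up to constant factors. From one on, the norm budget limits the class, and the sample complexity stays below $\eps^{-2}$ by a slowly growing factor. This factor takes different forms for critical, supercritical and continuous alphabets. The constants in its exponent remain open, as does the logarithmic factor for narrow networks in Theorem~\ref{thm:graph}.

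\appendix

\section{Theoretical contributions}
\label{app}

\subsection{Proof technique and preliminaries}

\textbf{Units as a function class.} Let $\Hh$ be the set of functions that map a word to the final value of one unit of an admissible network. Here we allow the empty word, which is mapped to the initial value of the unit. Let $\Kk$ be the absolutely convex hull of $\Hh$. Functions in $\Kk$ are bounded by $1$. For every $h\in\Hh$ there are $|\beta|\le2\kappa$, $|u|\le\kappa$ and $g\in\Kk$ such that
\begin{equation}
\label{eq:unit}
h(xt)=(\beta+ut+\rho g(x))_+\qquad\text{for all words $x$ and letters $t$.}
\end{equation}
Conversely, each such triple $(\beta,u,g)$ arises from some $h\in\Hh$: run the networks that make up $g$ side by side and add one unit. In the same way,
\[
\Ff=\{b^o+g/2:\ 0\le b^o\le1/2,\ g\in\operatorname{conv}\Hh\},
\]
so $\Ff$ is convex.

\medskip\noindent
\textbf{Forgetting.} Let $Q(\eta)$ be the least number of cells in a partition of all words such that every $g\in\Kk$ varies by at most $\eta$ on each cell.

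\begin{lemma}
\label{lem:memory}
If two words have length at least $k$ and their last $k$ letters differ by at most $\eta$ each, then every $g\in\Kk$ differs on them by at most $\eta/3+2\rho^k$. For $0<\eta\le1/2$, we have $Q(\eta)\le C\eta^{-p}$ if $\Aa$ is finite, and $\ln Q(\eta)\le C\ln^2(1/\eta)$ if $\Aa=[0,1]$.
\end{lemma}
\begin{proof}
The supremum $d_k$ of the differences satisfies $d_0\le2$ and, by \eqref{eq:unit}, $d_k\le\kappa\eta+\rho d_{k-1}$. This gives the first claim. For finite $\Aa$, group words by their last $k$ letters and make each shorter word its own cell. There are at most $2q^k$ cells, and we take the least $k$ with $2\rho^k\le\eta$. For $\Aa=[0,1]$, first round the letters to $\lceil1/\eta\rceil$ equal intervals, and take the least $k$ with $2\rho^k\le\eta/2$.
\end{proof}

In particular, $\Ff$ is separable in the supremum norm, so the suprema below are measurable.

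\medskip\noindent
\textbf{Gaussian width.} For bounded $T\subset\R^m$ and a standard Gaussian vector $\xi$, let $\ell(T)=\E\sup_{y\in T}\langle\xi,y\rangle$. This quantity is additive under Minkowski sums and unchanged by taking convex hulls. A $d$-dimensional ball of radius $R$ has $\ell\le R\sqrt d$. We use two further facts \citep[see][]{blm}.
\begin{enumerate}
\item[(G1)] If $\psi$ is $1$-Lipschitz in the Euclidean norm, then $\ell(\psi(T))\le\ell(T)$. This follows from the Sudakov--Fernique inequality.
\item[(G2)] If $T_1,\dots,T_K$ lie in the ball of radius $R$ about $0$, then $\ell(\bigcup_iT_i)\le\max_i\ell(T_i)+R\sqrt{2\ln K}$. This follows from Gaussian concentration.
\end{enumerate}

For a list $S=(x^1,\dots,x^m)$ of words, with repetitions allowed, put $g_S=m^{-1/2}(g(x^i))_{i\le m}$ and $\Kk_S=\{g_S:g\in\Kk\}$. Let $P_V$ and $P_V^\perp$ be the orthogonal projections onto a subspace $V\subset\R^m$ and its complement. For real $N\ge0$, define the \emph{tail width}
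\[
\tau(N)=\sup_S\ \min_{\dim V\le N}\ \ell(P_V^\perp\Kk_S).
\]
It is nonincreasing in $N$ and at most $\sqrt m$. All further bounds on it will be uniform in $m$.

\subsection{Proof of Theorem~\ref{thm:main}: upper bounds}
\label{app:upper}

Projections commute with convex hulls, but not with the activation. Coverings pass through the activation, but not through convex hulls. The next lemma alternates between the two while losing only an additive term, so that the factor $\rho$ survives.

\begin{lemma}
\label{lem:rec}
We have $\tau(0)\le3/(1-\rho)$. For $N\ge1$ and $0<\eta\le1/2$,
\[
\tau(Q(\eta))\le\rho\,\tau(N)+C\eta\sqrt{N\ln(1/\eta)} .
\]
\end{lemma}
\begin{proof}
Fix $S$, and obtain $S'$ by deleting the last letter of each nonempty word. Let $\Pi$ set the coordinates of the empty words of $S$ to zero. Let $\phi:\R^m\to\R^m$ apply $(\cdot)_+$ to the coordinates of the nonempty words and leave the others unchanged. By \eqref{eq:unit}, each $h\in\Hh$ has a representation
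\[
h_S=\phi(e+\rho\Pi g_{S'}),\qquad g\in\Kk .
\]
The vector $e$ collects the bias, the input term and the initial value. It lies in the unit ball of a space of dimension at most $3$ that depends only on $S$.

By (G1), $\ell(\Hh_S)\le\sqrt3+\rho\tau(0)$. By (G2), passing to $\Hh_S\cup-\Hh_S$ adds at most $\sqrt{2\ln2}$. The convex hull of this union is $\Kk_S$. Hence $\tau(0)\le3+\rho\tau(0)$, and the first claim follows because $\tau(0)$ is finite.

Next, choose $V'$ with $\dim V'\le N$ and $\ell(P_{V'}^\perp\Kk_{S'})\le\tau(N)$. The vectors $e+\rho\Pi P_{V'}g_{S'}$ lie in a ball of radius $2$ and dimension at most $N+3$. Cover it by $K\le(1+4/\eta)^{N+3}$ balls of radius $\eta$ in the same subspace, and partition $\Hh$ into classes $\Hh^1,\dots,\Hh^K$ accordingly. Within one class, the argument of $\phi$ lies in the sum of one small ball and $\rho\Pi P_{V'}^\perp\Kk_{S'}$.

Let $V$ be the space of vectors that are constant on the cells defining $Q(\eta)$. The maps $\pm P_V^\perp\phi$ are $1$-Lipschitz, so (G1) gives, for either sign,
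\[
\ell(\pm P_V^\perp\Hh^i_S)\le\eta\sqrt{N+3}+\rho\tau(N).
\]
By the choice of $V$, each of these $2K$ sets lies in the ball of radius $\eta$ about $0$. The convex hull of their union is $P_V^\perp\Kk_S$. Now (G2) adds at most $\eta\sqrt{2\ln(2K)}$, which proves the second claim.
\end{proof}

\begin{lemma}
\label{lem:tail}
For large $N$, we have $\tau(N)\le CN^{1/2-1/p}$ in regime (a), and $\tau(N)\le Ce^{-cJ(N)}$ in regimes (b)--(d).
\end{lemma}
\begin{proof}
In regime (a), let $V_k$ be the space of vectors that are constant on the cells given by the last $k$ letters. These spaces are nested, $\dim V_k\le2q^k$, and $\|P_{V_k}^\perp g_S\|\le2\rho^k$ for $g\in\Kk$. Thus $P_{V_k}^\perp g_S=\sum_{j\ge k}(P_{V_{j+1}}-P_{V_j})g_S$, where the $j$-th term lies in $V_{j+1}$ and has norm at most $2\rho^j$. Therefore
\[
\tau(2q^k)\le\sum_{j\ge k}2\rho^j\sqrt{2q^{j+1}}\le C(\rho\sqrt q)^k=C(q^k)^{1/2-1/p},
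\]
and monotonicity gives the claim.

In the other regimes, choose
\begin{align*}
\text{(b)}\quad&N_j=\exp(j^2),&&\eta_j=CN_{j+1}^{-1/2},\\
\text{(c)}\quad&N_j=\exp((p+1)^j),&&\eta_j=1/N_j,\\
\text{(d)}\quad&N_j=\exp\exp(3^j),&&\eta_j=1/N_j .
\end{align*}
For large $j$, Lemma~\ref{lem:memory} gives $Q(\eta_j)\le N_{j+1}$. Moreover $\eta_j\sqrt{N_j\ln(1/\eta_j)}\le C2^{-j}$; in (b), the left side is $\mathcal{O}(je^{-j})$. Lemma~\ref{lem:rec} then gives $\tau(N_{j+1})\le\rho\tau(N_j)+C2^{-j}$. Together with the bound on $\tau(0)$, this yields $\tau(N_j)\le Ce^{-cj}$. Finally, $N_j\le N<N_{j+1}$ implies $j=\Theta(J(N))$.
\end{proof}

The last ingredient is a standard localization argument.

\begin{lemma}
\label{lem:local}
Let $N\ge1$ and $m\ge C\big[(N+\ln(1/\delta))/\eps+\tau(N)^2/\eps^2\big]$. With probability at least $1-\delta$, every $\hat f\in\Ff$ with $L_m(\hat f)\le\inf_\Ff L_m+\eps/8$ satisfies $L(\hat f)\le\inf_\Ff L+\eps$.
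\end{lemma}
\begin{proof}
Put $r=\eps/2$ and fix $f^*\in\Ff$ with $L(f^*)\le\inf_\Ff L+r/4$. Let $\mathcal{C}=\{f\in\Ff:L(f)\le L(f^*)+r\}$. Convexity of $\Ff$ and the identity
\[
L\big(\tfrac{f+f^*}2\big)=\tfrac12L(f)+\tfrac12L(f^*)-\tfrac14\E(f-f^*)^2(X)
\]
give $\E(f-f^*)^2(X)\le3r$ for $f\in\mathcal{C}$. Define
\[
Z=\sup_{f\in\mathcal{C}}\big[(L-L_m)(f)-(L-L_m)(f^*)\big].
\]
Suppose that $L(\hat f)>L(f^*)+r$. Then some $f$ on the segment from $f^*$ to $\hat f$ has $L(f)=L(f^*)+r$. Since $L_m$ is convex, $L_m(f)\le L_m(f^*)+r/4$, and so $Z\ge3r/4$. It thus suffices to show that $Z<3r/4$ with probability at least $1-\delta$.

Let $S$ be the list of sampled inputs, and let $\sigma_i$ be independent uniform signs. Put
\[
R=\E\sup_{f\in\mathcal{C}}\Big|\frac1m\sum_i\sigma_i(f-f^*)(X_i)\Big|,\qquad \hat r=\sup_{f\in\mathcal{C}}\|(f-f^*)_S\| .
\]
Symmetrization and the contraction inequality give $\E Z\le CR$ and $\E\hat r^2\le3r+CR$. Each function $\pm(f-f^*)$ is a constant plus an element of $\Kk$. Replace the signs by Gaussians, at the price of a factor $\sqrt{\pi/2}$. Then split along an optimal subspace for $S$, enlarged by the constants. This gives
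\[
R\le Cm^{-1/2}\big(\sqrt{N+1}\;\E\hat r+\tau(N)\big),\quad\text{hence}\quad
R\le C\Big(\sqrt{\frac{rN}m}+\frac Nm+\frac{\tau(N)}{\sqrt m}\Big).
\]
The loss differences in $Z$ are bounded by $1$ and have variance at most $12r$. By Bousquet's inequality \citep[Chapter~12]{blm}, with probability at least $1-\delta$,
\[
Z\le2\E Z+C\sqrt{r\ln(1/\delta)/m}+C\ln(1/\delta)/m .
\]
This is less than $3r/4$ if the constant in the assumption on $m$ is large enough.
\end{proof}

The upper bounds of Theorem~\ref{thm:main} follow from Lemmas~\ref{lem:tail} and~\ref{lem:local}. In regime (a), take $N=\eps^{-p/2}$, for which $\tau(N)^2\le CN\eps$. In the other regimes, take $N=\eps^{-1/2}$ and use $J(\eps^{-1/2})=\Theta(J(1/\eps))$. \qed

\subsection{Proof of Theorem~\ref{thm:main}: lower bounds}
\label{app:lower}

\begin{lemma}
\label{lem:assouad}
Let $\gamma=\sqrt{8\eps}\le1/4$ and $\delta\le1/8$. If a class realizes every pattern in $\{1/2-\gamma,1/2+\gamma\}^N$ on some $N\ge1$ inputs, then its sample complexity is at least $c(N+\ln(1/\delta))/\eps$.
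\end{lemma}
\begin{proof}
Let $X$ be uniform on these inputs. On the $i$-th input, let $Y$ be Bernoulli with mean $1/2+\gamma\omega_i$, where $\omega\in\{\pm1\}^N$. The regression function belongs to the class. Hence, if the sign of $\hat f-1/2$ differs from $\omega$ on a fraction $\varphi$ of the inputs, the excess error is at least $\gamma^2\varphi$.

The sample distributions for two vectors $\omega$ that differ in one coordinate have Kullback--Leibler divergence at most $16m\gamma^2/N$. If $m\le N/(32\gamma^2)$, their total variation distance is at most $1/2$ by Pinsker's inequality. For uniform $\omega$, every rule then has $\E\varphi\ge1/4$. So $\varphi>1/8$ with probability at least $1/7>\delta$, and in that event the excess error exceeds $\eps$.

For the second term, a successful rule must distinguish $\omega=(1,\dots,1)$ from its negative. The Bretagnolle--Huber inequality \citep[Lemma~2.6]{tsybakov} gives $2\delta\ge\frac12e^{-16m\gamma^2}$, so $m\ge c\ln(1/\delta)/\eps$.
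\end{proof}

\noindent\textbf{Costs.} From now on, we index letters backwards: $z_1$ is the last letter of the word, $z_2$ the one before it, and so on. A function $g(z_1,\dots,z_k)$ on $\Aa^k$, $k\ge1$, \emph{has cost $\lambda$} if $g/\lambda$ agrees with an element of $\Kk$ on all words of length at least $k$. This remains true if $\lambda$ or $k$ is increased. Let $Bg=g(z_2,\dots,z_{k+1})$ denote the delay by one step. We have three rules.
\begin{enumerate}
\item[(C1)] If $g_i$ has cost $\lambda_i$, then $\sum_i\alpha_ig_i$ has cost $\sum_i|\alpha_i|\lambda_i$.
\item[(C2)] If $g$ has cost $\lambda$, then $(\beta+uz_1+Bg)_+$ has cost $\max\{|\beta|/(2\kappa),\,|u|/\kappa,\,\lambda/\rho\}$, using one new unit. In particular, the constant $1$ has cost $1/(2\kappa)$.
\item[(C3)] If $g$ has cost $\lambda$, then $B^jg$ has cost $2\rho^{-j}\lambda$.
\end{enumerate}
Rule (C2) follows from \eqref{eq:unit} and positive homogeneity. For (C3), delay the positive and negative parts of $g$ separately.

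For finite nonempty $D\subset\Aa^k$, let $\Lambda(D)$ be the infimum of all $\lambda$ such that every function $D\to[-1,1]$ has an extension to $\Aa^k$ of cost $\lambda$. Suppose that every $F:D\to\{0,1\}$ has an extension of cost $\lambda$, and let $\gamma\le\rho/(4\lambda)$. By (C2), one more unit computes $(4\gamma BF)_+$. Give this unit output weight $1/2$ and set $b^o=1/2-\gamma$. The output is then
\begin{equation}
\label{eq:readout}
1/2-\gamma+2\gamma F(z_2,\dots,z_{k+1})\qquad\text{whenever }(z_2,\dots,z_{k+1})\in D .
\end{equation}
So $\Ff$ realizes all patterns $1/2\pm\gamma$ on $|D|$ words of length $k+1$. It remains to find large sets $D$ with small $\Lambda(D)$.

In the next two lemmas, $\Sigma\subset\Aa$ consists of $r$ letters at mutual distance at least $\Delta\in(0,1]$. For integers $s\ge1$ and $k\ge2$, put
\[
\Gamma=s^4r^2\Delta^{-1}\rho^{-(k+s)} .
\]
The constants do not depend on $\Sigma$, $s$ or $k$. We first construct cheap functions of $s$ old letters such that every vector correlates with one of them.

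\begin{lemma}
\label{lem:test}
There is a random function $\chi:\Sigma^s\to[-1,1]$, whose realizations form a compact set, with two properties.
\begin{enumerate}[noitemsep]
\item[(i)] $\E|\langle v,\chi\rangle|\ge\|v\|_2/3$ for every $v\in\R^{\Sigma^s}$.
\item[(ii)] For every realization, some function on $\Aa^{k+s}$ of cost $C\Gamma$ equals $\chi(z_{k+1},\dots,z_{k+s})$ whenever these $s$ letters lie in $\Sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $y\in\Sigma^s$, let $e(y)\in\{0,1\}^{sr}$ list the indicators of $y_i=t$, for $i\le s$ and $t\in\Sigma$. Draw $\theta_0$ and all $\theta_{\mu\nu}$ independently and uniformly from $[0,2\pi]$, and set
\[
\Phi(y)=\theta_0+\sum_{\mu,\nu}\theta_{\mu\nu}e_\mu(y)e_\nu(y),\qquad\chi=\cos\Phi .
\]

(i) Suppose that $0$--$1$ vectors satisfy $ee^T+e'e'^T=ff^T+f'f'^T$. The diagonals give $e+e'=f+f'$. Subtracting $(e+e')(e+e')^T$ from twice the equation gives $(e-e')(e-e')^T=(f-f')(f-f')^T$. Hence $e-e'=\pm(f-f')$, and $\{e,e'\}=\{f,f'\}$.

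Let $Z=\sum_yv_y\exp(\mathrm{i}\Phi(y))$. Expanding the moments and using this observation, we get $\E|Z|^2=\|v\|_2^2$ and $\E|Z|^4\le2\|v\|_2^4$. By H\"older's inequality,
\[
\E|Z|\ge(\E|Z|^2)^{3/2}(\E|Z|^4)^{-1/2}\ge\|v\|_2/\sqrt2 .
\]
We have $\langle v,\chi\rangle=\operatorname{Re}Z$, and averaging over $\theta_0$ gives $\E|\operatorname{Re}Z|=\frac2\pi\E|Z|\ge\|v\|_2/3$.

(ii) The identities below hold when the letters involved lie in $\Sigma$. The indicator of $z_1=t$ equals
\[
\Delta^{-1}\big[(z_1-t+\Delta)_+-2(z_1-t)_++(z_1-t-\Delta)_+\big],
\]
which has cost $C/\Delta$. By (C3), each $e_\mu(z_1,\dots,z_s)$ has cost $C\rho^{-s}/\Delta$. By (C2), so does $B(e_\mu e_\nu)=(Be_\mu+Be_\nu-1)_+$. Hence $B\Phi$ has cost $Cs^2r^2\rho^{-s}/\Delta$.

Exactly $s^2$ of the products $e_\mu e_\nu$ equal $1$, so $\Phi$ takes finitely many values $t_0<t_1<\cdots$ in $[0,2\pi(s^2+1)]$. The piecewise linear interpolant of the cosine at these values has the form $\cos t_0+\sum_l\alpha_l(t-t_l)_+$. Its slopes are values of $-\sin$ at increasing points of the interval, so $\sum_l|\alpha_l|\le Cs^2$. By (C1) and (C2), $B^2\chi$ has cost $Cs^4r^2\rho^{-s}/\Delta$. Finally, apply (C3) with $j=k-2$.
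\end{proof}

The next lemma extends a set $D$ in both directions of time. It adds $s$ older letters, and also the letter that arrives during the step in which they are combined with $D$.

\begin{lemma}
\label{lem:extend}
For finite nonempty sets $D\subset\Aa^k$, $\Sigma_0\subset\Sigma$ and $E\subset\Sigma^s$,
\[
\Lambda(\Sigma_0\times D\times E)\le C|\Sigma_0|\sqrt{|E|}\,\big(\Lambda(D)+\Gamma\big).
\]
\end{lemma}
\begin{proof}
Let $T\subset\R^{D\times E}$ be the compact set of products $G\otimes\chi$, where $G\in\{\pm1\}^D$ and $\chi$ is a realization from Lemma~\ref{lem:test}, restricted to $E$. For $v\in\R^{D\times E}$, choosing the best $G$ for each $\chi$ gives
\[
\max_{y\in T}\langle v,y\rangle\ge\E\sum_{d\in D}|\langle v(d,\cdot),\chi\rangle|\ge\frac13\sum_{d\in D}\|v(d,\cdot)\|_2\ge\frac{\|v\|_1}{3\sqrt{|E|}} .
\]
By the separation theorem, $[-1,1]^{D\times E}\subset3\sqrt{|E|}\operatorname{conv}T$. Thus every function $\Sigma_0\times D\times E\to[-1,1]$ is a linear combination of functions
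\begin{equation}
\label{eq:product}
\mathbf 1[z_1=t]\;G(z_2,\dots,z_{k+1})\;\chi(z_{k+2},\dots,z_{k+s+1}),\qquad t\in\Sigma_0,
\end{equation}
with coefficients of total absolute value at most $3|\Sigma_0|\sqrt{|E|}$.

For numbers $G=\pm1$ and $|\chi|\le1$, we have
\[
\frac12\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'(\zeta+\sigma G+\sigma'\chi)_+=
\begin{cases}G\chi&\text{if }\zeta=0,\\0&\text{if }|\zeta|\ge2.\end{cases}
\]
Indeed, for $\zeta=0$ the sum is $|G+\chi|-|G-\chi|=2G\chi$. For $|\zeta|\ge2$, all four arguments lie in one linear piece of the activation, and the terms cancel. With $\zeta=2(z_1-t)/\Delta$, this identity computes \eqref{eq:product} in one time step. By (C2) and Lemma~\ref{lem:test}(ii), its cost is $C(\Lambda(D)+\Gamma)$.
\end{proof}

\begin{lemma}
\label{lem:design}
For large $N$, there are $k\le C\ln N$ and $D\subset\Aa^k$ with $|D|\ge N$ such that $\Lambda(D)\le CN^{1/p}$ in regime (a), and $\Lambda(D)\le\sqrt N e^{CJ(N)}$ in regimes (b)--(d).
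\end{lemma}
\begin{proof}
Let $D_0$ be a single point of $\Aa^2$, so that $\Lambda(D_0)\le1/(2\kappa)$. We apply Lemma~\ref{lem:extend} repeatedly, with block lengths $s_j$ and $E=\Sigma^{s_j}$. This gives sets $D_j\subset\Aa^{k_j}$, where $k_0=2$ and $k_{j+1}=k_j+s_j+1$. For finite $\Aa$ we always take $\Sigma_0=\Sigma=\Aa$, so that $|D_j|=q^{k_j-2}$.

In regime (a), take $s_j=s$ for all $j$. Then $u_j=\rho^{k_j}\Lambda(D_j)$ satisfies
\[
u_{j+1}\le C(\rho\sqrt q)^su_j+Cs^4q^{s/2},
\]
with $C$ independent of $s$. Fix $s$ with $C(\rho\sqrt q)^s\le1/2$. The sequence $u_j$ is then bounded, so $\Lambda(D_j)\le C|D_j|^{1/p}$. We stop at the first $j$ with $|D_j|\ge N$.

In the other regimes, put $v_j=\Lambda(D_j)/\sqrt{|D_j|}$ and $R_j=\Gamma_j/\sqrt{|D_j|}$, where $\Gamma_j$ is the value of $\Gamma$ in step $j$. The size of $\Sigma_0$ will be constant, so Lemma~\ref{lem:extend} gives
\[
v_{j+1}\le C(v_j+R_j).
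\]
We stop when the size first reaches $N$. In that last step, we shrink $E$ so that the final size lies between $N$ and $(1+|\Sigma_0|)N$; the displayed inequality still holds. It therefore suffices to use $\mathcal{O}(J(N))$ steps, each with $R_j\le e^{\mathcal{O}(J(N))}$.

\emph{Regime (b).} Take $s_j=s=\lceil\sqrt{\ln N}\rceil$. There are $\mathcal{O}(s)$ steps. Since $\rho^{-k_j}=q\sqrt{|D_j|}$, we have $R_j\le Cs^4q^{s/2}$.

\emph{Regime (c).} Fix $\alpha>0$ with $\rho^{-\alpha}<\rho\sqrt q$, and take $s_j=\lceil\alpha k_j\rceil$. The lengths $k_j$ grow geometrically, so there are $\mathcal{O}(\ln\ln N)$ steps. Moreover $R_j\le Ck_j^4\big(\rho^{-\alpha}/(\rho\sqrt q)\big)^{k_j}\le C$.

\emph{Regime (d).} Take $s_0=4$ and $s_{j+1}=\lceil s_j^{3/2}\rceil$. In step $j$, let $\Sigma$ be a grid of $2^{s_j}$ points with spacing $2^{-s_j}$, and let $\Sigma_0=\{0\}$. Then $|D_{j+1}|=2^{s_j^2}|D_j|$. Since $\ln s_j\ge(3/2)^j$, there are $\mathcal{O}(\ln\ln\ln N)$ steps. From $s_{j+1}\ge2s_j$ we get $k_j\le2s_j$ by induction. Hence $R_j\le e^{Cs_j}2^{-s_{j-1}^2/2}$ for $j\ge1$, which is bounded because $s_j\le2s_{j-1}^{3/2}$.

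In each regime, the final length is $\mathcal{O}(\ln N)$.
\end{proof}

To finish, apply Lemma~\ref{lem:design} with $N=c\eps^{-p/2}$ in regime (a). In the other regimes, apply it with $N=\eps^{-1}e^{-3CJ(1/\eps)}$, where $C$ is the constant of that lemma. For small $c$ and $\eps$, we get $\Lambda(D)<\rho/(4\sqrt{8\eps})$. Now \eqref{eq:readout} and Lemma~\ref{lem:assouad} give the lower bounds of Theorem~\ref{thm:main}. \qed

\subsection{Proof of Theorem~\ref{thm:margin}}
\label{app:margin}

The lower bounds follow from Lemma~\ref{lem:design} and \eqref{eq:readout}. Conversely, let $S$ be a $\gamma$-shattered list of $m=N$ inputs. Take an optimal subspace for $S$ of dimension at most $N/2-1$, add the constants, and let $P$ be the projection onto the complement. Then $\ell(P\Ff_S)\le\tau(N/2-1)$ and $\operatorname{tr}P\ge N/2$. For each $\xi$, choose $f\in\Ff$ according to the signs of $P\xi$. Since $\E\langle P\xi,r\rangle=0$ and $0\le P_{ii}\le1$,
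\[
\ell(P\Ff_S)\ge\frac\gamma{\sqrt N}\sum_i\E|(P\xi)_i|=\gamma\sqrt{\frac2{\pi N}}\sum_i\sqrt{P_{ii}}\ge\gamma\sqrt{\frac N{2\pi}} .
\]
Lemma~\ref{lem:tail} now gives the upper bounds. \qed

\subsection{Proof of Theorem~\ref{thm:graph}}
\label{app:graph}

Here $\Aa=\{0,1\}$, $\rho=\kappa=1/4$ and $p=1/2$, so all constants are absolute. For the lower bound, we need a version of Lemma~\ref{lem:design} that also controls the width.

\begin{lemma}
\label{lem:narrow}
Let $i\ge1$ and $N=2^{10i}$. There is a set $I\subset\{1,\dots,10i+2\}$ of size $10i$ such that every $\{0,1\}$-valued function of $(z_l)_{l\in I}$ has cost $CN^2$, using a network with at most $C\sqrt N$ units.
\end{lemma}
\begin{proof}
Put $j=5i$. We first build a shared pool of units. It contains a constant unit and one unit for each $z_l$ with $l\le10i+2$. By (C2), $z_l$ has cost $4^l$.

For $A\subset\{1,\dots,j\}$, let $\chi_A=(-1)^{\sum_{l\in A}z_l}$. Split $\{1,\dots,j\}$ into two parts of size at most $\lceil j/2\rceil$. For each $A$ inside one part and each $\nu=0,\dots,j$, add a unit for $(B\sum_{l\in A}z_l-\nu)_+$, which has cost $C4^j$. By linear interpolation, $B\chi_A$ is a combination of these functions and the constant $1$, with coefficients bounded by $4$. So it has cost $Cj4^j$.

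A general set $A$ is the union of subsets $A'$ and $A''$ of the two parts, and $\chi_A=|\chi_{A'}+\chi_{A''}|-1$. With two more units for each $A$, the function $B^2\chi_A$ therefore has cost $Cj4^j$. The pool now has $\mathcal{O}(2^j)$ units.

The Fourier coefficients of a function $\{0,1\}^j\to\{0,1\}$ have $\ell_1$ norm at most $2^{j/2}$. Put $k_0=j+2$ and $I_0=\{3,\dots,k_0\}$. Every Boolean function of the letters indexed by $I_0$ thus has cost $\lambda_0=Cj2^{j/2}4^j$, with $n_0=0$ units outside the pool.

Next, define
\[
I_{t+1}=\{1\}\cup(I_t+1)\cup\{k_t+2,\dots,k_t+5\},\qquad k_{t+1}=k_t+5 .
\]
For $v\in\{0,1\}^5$, let $d_v$ be the Hamming distance between $v$ and $(z_1,z_{k_t+2},\dots,z_{k_t+5})$. It is an affine function of these letters. Every Boolean function $F$ of the letters indexed by $I_{t+1}$ can be written as
\[
F=\sum_{v\in\{0,1\}^5}(BF_v-d_v)_+ ,
\]
where the $F_v$ are Boolean functions of the letters indexed by $I_t$. By (C1) and (C2), $F$ has cost $\lambda_{t+1}=128\lambda_t+C4^{k_t}$, with $n_{t+1}=32(n_t+1)$ units outside the pool. Consequently
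\[
\lambda_{t+1}4^{-k_{t+1}}\le\tfrac18\lambda_t4^{-k_t}+C .
\]
After $i$ steps, $\lambda_i4^{-k_i}\le Ci\,2^{5i/2}8^{-i}+C\le C$. Since $k_i=10i+2$, $|I_i|=10i$ and $n_i\le2\cdot32^i$, the lemma follows with $I=I_i$.
\end{proof}

\noindent\textit{Lower bound.} Suppose that $N=2^{10i}\le c\min\{n^2,\eps^{-1/4}\}$ for some $i\ge1$, with $c$ a small constant, and take the largest such $i$. Then the network of Lemma~\ref{lem:narrow}, together with the extra unit in \eqref{eq:readout}, has at most $n$ units. We also have $10i+3\le n$ and $\sqrt{8\eps}\le\rho/(4CN^2)$.

For a graph with exactly $n$ vertices, $z_1$ is the last diagonal entry, and $z_2,\dots,z_n$ indicate the edges at vertex $n$. These edges can be chosen freely, and \eqref{eq:readout} uses only the letters indexed by $I+1\subset\{2,\dots,n\}$. So $\Ff_n$ realizes all patterns $1/2\pm\sqrt{8\eps}$ on $N$ graphs, and Lemma~\ref{lem:assouad} applies.

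If no such $i$ exists, then $\min\{n^2,\eps^{-1/4}\}\le C$. In that case we apply Lemma~\ref{lem:assouad} with $N=1$, using that $\Ff_n$ contains all constants in $[0,3/4]$.

\medskip\noindent
\textit{Upper bound.} Since $\Ff_n\subset\Ff$, Theorem~\ref{thm:main} gives $M_n\le C(\eps^{-1/4}+\ln(1/\delta))/\eps$.

For the other bound, measure each column of $W$ and the vector $w^o$ in the $\ell_1$ norm, and all remaining parameters in absolute value. The maximum of these quantities is a norm on $\R^{n^2+4n+1}$, and the admissible parameters lie in its unit ball. They therefore contain an $\eta$-net of size $K\le(1+2/\eta)^{n^2+4n+1}$.

If two admissible parameter vectors are within $\eta$, the $\ell_\infty$ distances $d_i$ between their states satisfy $d_0\le\eta$ and $d_i\le3\eta+d_{i-1}/4$. So $d_i\le4\eta$, the outputs differ by at most $4\eta$, and the errors differ by at most $8\eta$. Take $\eta=\eps/16$.

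For any $K$ functions with values in $[0,1]$, the aggregation rule of \citet{audibert} returns a convex combination whose squared error exceeds that of the best one by at most $C\ln(K/\delta)/m$, with probability at least $1-\delta$. Applied to the net, it gives $M_n\le C(n^2\ln(1/\eps)+\ln(1/\delta))/\eps$. \qed

\end{document}
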